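# Sparsifying Oblique Norms in Multiple Criteria Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an oblique norm with $K$ fundamental vectors in the nonnegative orthant changes by a factor of at most $1+O((\ln K)/s)$ when all fundamental vectors with more than $s$ nonzero components are discarded. This bound is independent of the dimension, and its order is optimal whenever $K\ge(4s+1)^2$. For $n$ criteria, $n\le K\le 2^n$, and distances measured from the utopia point, we show that such norms approximate the properly nondominated points within a worst-case factor of order $n/\ln(2K/n)$ and no better. If $K/n\to\infty$ and $\ln K=o(n)$, the leading constant lies between $\pi^2/(6e)>0.605$ and $0.65$.

**Key Words.** Multiple Criteria Programming, Oblique Norms, Fundamental Vectors, Approximation, Lower Bounds.

## 1 Introduction

A block norm is determined by the extreme points of its unit ball, called fundamental vectors. They are the columns of the linear program that evaluates the norm, see Ward and Wendell (1985), and their lengths can encode the trade-offs of a decision maker. Schandl et al. (2002) introduced oblique norms, which are the absolute and strictly monotone block norms, and proved that their minimizers are exactly the properly nondominated points. This equivalence places no limit on the number of fundamental vectors. We ask how much of it survives, even approximately, when that number is limited.

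Approximation guarantees are known for several fixed types of norms. With $n$ criteria, weighted sums approximate every nondominated point within the factor $n$, and this is tight, see Glaßer et al. (2010) and Bazgan et al. (2022). Helfrich et al. (2024) obtained tight factors for the weighted versions of many other norms. To our knowledge, no bound is available that covers all oblique norms of a given size, including those tailored to the program at hand.

Our answer rests on a structural property. Let $K$ be the number of fundamental vectors in the nonnegative orthant. We show that those with $O((\ln K)/\varepsilon)$ nonzero components determine an oblique norm up to a factor $1+\varepsilon$, for $0<\varepsilon\le1$. Moreover, for large $K$ every such norm is within a factor $1.66\ln K$ of a weighted $l_1$ norm, while $1.53\ln K$ does not suffice. Obliqueness is essential, since the $l_\infty$ norm has only one fundamental vector in the orthant. We then determine the order of the best approximation factor for $n\le K\le2^n$, with the utopia point as reference point. In particular, polynomially many fundamental vectors improve on weighted sums by at most a logarithmic factor.

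Norms generated by sparse vectors are known as support norms, see Argyriou et al. (2012) and Chancelier et al. (2025). Dey et al. (2014) used the number of vertices of a polytope to bound the Euclidean error of its outer approximation by sparse inequalities. Our approximation is inner and multiplicative. The closest counting result is due to Esmer et al. (2022), who showed that exhaustive search with approximation factor $\beta$ needs about $(1+(\beta-1)^{\beta-1}/\beta^\beta)^n$ sets. For large $\beta$, a single counting step of that kind leads to the constant $1/e\approx0.368$ in our lower bound, while splitting the criteria into groups gives $\ln2\approx0.693$ in the upper bound. We improve these constants to $\pi^2/(6e)$ and $0.65$.

Some ingredients of the proofs have precedents. The products in Section 3 have the form of the bound of Deza et al. (1978), and repeated deletion from a shrinking set appears in the streaming lower bounds of Stoeckl (2023). Random covering families like those in Section 4 are standard and are also used by Esmer et al. (2022).

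Section 2 fixes the notation. Section 3 proves the structural property, and Section 4 constructs norms that show how sharp it is. Both are applied to nondominated points in Section 5. Section 6 contains concluding remarks.

## 2 Problem Formulation

Throughout, $n\ge2$, and we use the following notation.

- $u\leqq w$ means $u_i\le w_i$ for all $i\in[n]:=\{1,\dots,n\}$. For $A\subseteq\mathbb R^n$, let $A_\geqq:=\{z\in A:z\geqq0\}$.
- $\operatorname{supp}z:=\{i:z_i\ne0\}$.
- $\mathbf 1_F$ is the indicator vector of $F\subseteq[n]$, with $\mathbf 1:=\mathbf 1_{[n]}$ and $\mathbf 1_i:=\mathbf 1_{\{i\}}$.
- $R(A)$ consists of all vectors obtained from vectors in $A$ by changing signs of components.
- $H(q):=-q\ln q-(1-q)\ln(1-q)$.

A set $P\subseteq\mathbb R^n_\geqq$ is *down-closed* if $0\leqq y\leqq z\in P$ implies $y\in P$. If $A\subseteq\mathbb R^n_\geqq$ is closed under replacing a component by zero, then $\operatorname{conv}(A)$ is down-closed.

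We study the program

$$\min\ \{(f_1(x),\dots,f_n(x)) : x\in S\}. \tag{1}$$

As in Schandl et al. (2002), the set $Z=f(S)$ is nonempty and closed, and the utopia point is the origin and lies strictly below $Z$. The set of points that are properly nondominated in the sense of Geoffrion (1968) is denoted by $N_p$. If $Z$ is finite, every nondominated point belongs to $N_p$.

**Definition 2.1** A norm $\gamma$ with a polyhedral unit ball $B$ is *oblique* if it is absolute, that is, $R(B)=B$, and if $\gamma(y)<\gamma(z)$ whenever $0\leqq y\leqq z$ and $y\ne z$. We write $V(\gamma)$ for the set of its nonnegative fundamental vectors and call $|V(\gamma)|$ its *size*. For an integer $s\ge1$, $\gamma_s$ is the gauge of

$$\operatorname{conv}R\big(\{v\in V(\gamma):|\operatorname{supp}v|\le s\}\big).$$

Since absolute norms are monotone on $\mathbb R^n_\geqq$, this notion of obliqueness agrees with that of Schandl et al. (2002).

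**Definition 2.2** For $K\ge n$, let $\alpha(n,K)$ be the infimum of all $\beta\ge1$ with the following property. For every program (1) and every $\bar z\in N_p$, some oblique norm of size at most $K$ has a minimizer $z$ over $Z$ with $z\leqq\beta\bar z$.

Note that the norm may depend on both $Z$ and $\bar z$.

## 3 Oblique Norms and Their Sparse Fundamental Vectors

We first translate obliqueness into a property of polytopes.

**Lemma 3.1** An oblique norm $\gamma$ with unit ball $B$ has the following properties.

(i) $B_\geqq$ is a down-closed polytope whose nonzero vertices are the elements of $V(\gamma)$.

(ii) $\gamma_s$ is an absolute norm, $\gamma\le\gamma_s$, and $\gamma_s(z)=\gamma(z)$ if $|\operatorname{supp}z|\le s$.

(iii) $\gamma_s\le(t/s)\gamma_t$ for $s\le t$.

*Proof.* (i) Write $z\in(\partial B)_\geqq$ as a convex combination of fundamental vectors, and replace each of them by its componentwise absolute value. This gives $z'\in\operatorname{conv}V(\gamma)$ with $z\leqq z'$ and $\gamma(z')\le1=\gamma(z)$. Obliqueness forces $z=z'$. Hence $B_\geqq=\operatorname{conv}(V(\gamma)\cup\{0\})$. The elements of $V(\gamma)$ are extreme in $B$ and thus in $B_\geqq$.

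(ii) A convex combination of nonnegative vectors that represents $z$ uses only vectors supported in $\operatorname{supp}z$. The claim therefore follows from (i).

(iii) Let $v\in V(\gamma)$ have $k$ nonzero components, $s<k\le t$. Then $v$ is $k/s$ times the average of its restrictions to the $s$-element subsets of its support. By (ii), $\gamma_s(v)\le t/s$. □

In particular, the size of $\gamma$ is at least $n$, and $\gamma_1(z)=\sum_i\gamma(\mathbf 1_i)|z_i|$ is the smallest weighted $l_1$ norm above $\gamma$.

We will follow sequences of vertices with shrinking supports. The next lemma controls the sizes of these supports. For a finite set $D$ of nonnegative integers with $0\in D$, let

$$U_D(x):=\sum_{d\in D,\ d>x}\ln\frac d{d-x},\qquad \Phi(D):=\sum_{x\in D}\frac{\exp U_D(x)}{x+1}.$$

The term $x=0$ shows that $\Phi(D)\ge1$. We also put

$$\Lambda_s:=\sum_{j\ge1}\frac1{j^2}\Big(\frac s{s+1}\Big)^j.$$

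For $s\ge 1$ these numbers exceed $1/2$ and increase to $\pi^2/6$.

**Lemma 3.2** For all integers $x,s\ge1$,

$$U_D(x)\le\ln\Phi(D)+2\ln(x+1), \tag{2}$$

$$\sum_{d\in D,\ d>s}\frac1d\ \le\ \frac{\ln\Phi(D)}{s\Lambda_s}+\frac{2\ln(s+1)}s. \tag{3}$$

*Proof.* If no element of $D$ exceeds $x$, then (2) is trivial. Otherwise let $y$ be the smallest such element. Its term in $U_D(x)$ is at most $\ln(x+1)$. For $d>y$, the function $t\mapsto\ln\frac d{d-t}$ is convex and vanishes at $0$. Hence the remaining terms sum to at most

$$\frac xy\,U_D(y)\le\frac xy\big(\ln\Phi(D)+\ln(y+1)\big)\le\ln\Phi(D)+\ln(x+1),$$

where we used that $\ln(t+1)/t$ decreases. This proves (2).

To obtain (3) we take a nonnegative combination of the inequalities (2). For $y>x\ge1$ let

$$a(x,y):=y\ln\frac y{y-x}=\sum_{j\ge1}\frac{x^j}{j\,y^{j-1}}.$$

This function decreases in $y$ and is at least $x$. Define $\sigma_s,\sigma_{s+1},\dots$ recursively by

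$$\sum_{x=s}^{y-1}\sigma_x\,a(x,y)=1,\qquad y=s+1,s+2,\dots \tag{4}$$

Clearly $\sigma_s>0$. If $\sigma_s,\dots,\sigma_{y-1}\ge0$, then $\sum_{x=s}^{y-1}\sigma_xa(x,y+1)\le1$, and so $\sigma_y\ge0$. Thus all $\sigma_x$ are nonnegative. From (4) we get $\sum_xx\sigma_x\le1$, and hence

$$\sum_x\sigma_x\ln(x+1)\le\frac{\ln(s+1)}s.$$

For $x\ge s$ we have

$$\sum_{y>x}\frac{a(x,y)}{y^2}\ge\int_{x+1}^\infty\frac{a(x,y)}{y^2}\,dy=\Lambda_x\ge\Lambda_s.$$

Dividing (4) by $y^2$ and summing over $y>s$ therefore gives $\sum_x\sigma_x\le1/(s\Lambda_s)$. Finally, dividing (4) by $y$ and summing over $y\in D$ with $y>s$ gives

$$\sum_{d\in D,\ d>s}\frac1d=\sum_{x\ge s}\sigma_xU_D(x).$$

Now (3) follows from (2). □

Let $P$ be a down-closed polytope and $V$ the set of its nonzero vertices. We distribute the vertices among the coordinates by setting

$$K_i:=\sum_{v\in V,\ v_i>0}\frac1{|\operatorname{supp}v|},\qquad\text{so that}\qquad\sum_{i=1}^nK_i=|V|.$$

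**Lemma 3.3** Let $z\in P$ and $s\ge1$. There is a convex combination $u$ of vertices of $P$, each with at most $s+1$ nonzero components, that has the following property. For every $i$ with $z_i>0$ there is a random set $D\subseteq\{0,\dots,n-1\}$ containing $0$ such that

$$u_i=z_i\ \mathbb E\prod_{d\in D,\ d>s}\frac d{d+1}\qquad\text{and}\qquad\mathbb E\,\Phi(D)\le K_i. \tag{5}$$

In particular,

$$u_i\ge z_i\,(s+1)^{-2/s}\,K_i^{-1/(s\Lambda_s)}. \tag{6}$$

*Proof.* For each $y\in P$ fix a probability distribution $\mu_y$ on the vertices of $P$ with mean $y$. It is concentrated on vertices supported in $\operatorname{supp}y$. Write $v[j]\in P$ for the vector obtained from $v$ by replacing $v_j$ by zero, and let $d(v):=|\operatorname{supp}v|-1$. The proof has four parts.

1. *A first random walk.* Draw a vertex from $\mu_z$. While the current vertex $v$ satisfies $d(v)>s$, choose $j\in\operatorname{supp}v$ uniformly and draw the next vertex from $\mu_{v[j]}$. The supports shrink strictly, so the walk stops. Let $u$ be the mean of its last vertex.

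2. *A second random walk.* Fix $i$ with $z_i>0$. If $y_i>0$, then $\mu^i_y(v):=\mu_y(v)v_i/y_i$ is also a probability distribution. Draw a vertex from $\mu^i_z$. While $d(v)>0$, choose $j\in\operatorname{supp}v\setminus\{i\}$ uniformly and draw the next vertex from $\mu^i_{v[j]}$. Let $D$ be the set of values $d(v)$ along this walk.

   Consider a run $v^0,j_0,v^1,\dots,v^t$ of the first walk with $v^t_i>0$. All its supports contain $i$, and it never chooses $j=i$. Let $p$ be its probability, and let $p'$ be the probability that the second walk begins with the same sequence. The ratios $v^{r+1}_i/v^r_i$ telescope, so
   $$p\,v^t_i=z_i\,p'\prod_{r<t}\frac{d(v^r)}{d(v^r)+1}.$$
   Summing over all such runs proves the first part of (5).

3. *Counting supports.* Let $F\ni i$ be the support of some vertex and $x=|F|-1$. Let $Y_F=\exp U_D(x)$ if the second walk visits a vertex with support $F$, and $Y_F=0$ otherwise. Denote by $g(v)$ the mean of $Y_F$ when the walk is started at $v$. We show $g(v)\le1$ by induction on $d(v)$.

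   If $F\not\subseteq\operatorname{supp}v$, then $g(v)=0$. If $F=\operatorname{supp}v$, then $g(v)=1$. Otherwise $d=d(v)>x$, and $v$ contributes the factor $d/(d-x)$ to $\exp U_D(x)$. However, $Y_F=0$ unless the chosen index $j$ lies outside $F$, which has probability $(d-x)/d$. The induction hypothesis thus gives $g(v)\le1$.

   Since $\Phi(D)=\sum_FY_F/|F|$, the second part of (5) follows.

4. *Conclusion.* By $d/(d+1)\ge e^{-1/d}$ and Jensen's inequality,
   $$u_i\ge z_i\exp\Big(-\mathbb E\sum_{d\in D,\ d>s}\frac1d\Big).$$
   Now (6) follows from (3) and $\mathbb E\ln\Phi(D)\le\ln K_i$. □

We can now state the structural result.

**Theorem 3.4** Let $\gamma$ be an oblique norm of size $K$ and let $s\ge1$. Then

(i) $\gamma_{s+1}\le(s+1)^{2/s}K^{1/(s\Lambda_s)}\,\gamma$;

(ii) $\gamma\le\gamma_s\le\big(1+\frac{30\ln K}s\big)\gamma$;

(iii) $\gamma_1\le\big(\frac{6e}{\pi^2}+o(1)\big)(\ln K)\,\gamma$ as $K\to\infty$, uniformly in $n$ and $\gamma$.

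*Proof.* (i) Apply Lemma 3.3 to $P=B_\geqq$ and any $z\in P$. We have $\gamma_{s+1}(u)\le1$ and $K_i\le K$, so the claim follows from (6) and the monotonicity of $\gamma_{s+1}$.

(ii) For $2\le t<n$, part (i) and $n\le K$ give $\gamma_t\le\exp(8(\ln K)/t)\,\gamma$. For $t\ge n$ this is trivial. If $s\ge8\ln K$, take $t=s$ and use $e^y\le1+2y$ on $[0,1]$. Otherwise take $t=\lceil8\ln K\rceil\le10\ln K$. Then Lemma 3.1 (iii) gives $\gamma_s\le(et/s)\gamma$, which suffices.

(iii) Combine $\gamma_1\le(s+1)\gamma_{s+1}$ with (i) for $s=\lceil6\pi^{-2}\ln K\rceil$. □

## 4 Construction of Small Oblique Norms

In this section we show that the order in Theorem 3.4 (ii) is optimal and that the constant in (iii) is nearly optimal. It suffices to construct down-closed polytopes, because the augmentation of Steuer and Choo (1983) turns them into oblique norms without adding vertices.

**Lemma 4.1** Let $P$ be a full-dimensional down-closed polytope, let $\gamma_P$ be the absolute norm with unit ball $R(P)$, and let $\rho>0$. Then $\gamma=\gamma_P+\rho\|\cdot\|_1$ is oblique, and $V(\gamma)$ consists of the vectors $v/(1+\rho\|v\|_1)$, where $v$ is a nonzero vertex of $P$.

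*Proof.* The norm $\gamma$ is polyhedral, absolute and strictly monotone. The projective map $z\mapsto z/(1+\rho\sum_iz_i)$ takes $P$ bijectively onto the nonnegative part of its unit ball. It preserves segments and hence vertices. Now use Lemma 3.1 (i). □

**Theorem 4.2** For $s\ge1$ and $K\ge(4s+1)^2$ there is, in a suitable dimension, an oblique norm $\gamma$ of size at most $K$ with

$$\gamma_s(\mathbf 1)\ge\Big(1+\frac{\ln K}{30s}\Big)\gamma(\mathbf 1).$$

*Proof.* Let $t=\lfloor\frac14\log_2K\rfloor\ge1$, so that $4^t\le\sqrt K$ and $t\ge\frac16\ln K$. We construct a down-closed polytope $P\ni\mathbf 1$ with at most $K$ vertices such that

$$\Big(1+\frac t{4s}\Big)\|v\|_1\le n\quad\text{for every vertex $v$ with }|\operatorname{supp}v|\le s. \tag{7}$$

The norm of Lemma 4.1 then has $\gamma_s(\mathbf 1)\ge1+t/(4s)$ and $\gamma(\mathbf 1)\le1+\rho n$, which proves the theorem for small $\rho$.

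If $t>s$, take $P=[0,1]^{2t}$. Otherwise let $b=\lceil s/t\rceil$ and $n=2tb\le4s$, and split $[n]$ into $2t$ groups of $b$ indices. For a set $I$ of groups with union $G$, let

$$P_I:=\{\mathbf 1_G+y:\ y\geqq0,\ \ G\cap\operatorname{supp}y=\varnothing,\ \ \|y\|_1\le(b-1)(2t-|I|)\}.$$

Replacing a component outside $G$ by zero keeps a point in $P_I$. Doing so inside $G$ moves it to $P_{I'}$, where $I'$ is $I$ without the affected group. Hence $P=\operatorname{conv}\bigcup_IP_I$ is down-closed. It contains $\mathbf 1$ and has at most $(n+1)4^t\le K$ vertices.

A vertex with at most $s\le tb$ nonzero components lies in some $P_I$ with $|I|\le t$. Its $l_1$ norm is then at most $n-t$, which implies (7). □

For the constant in Theorem 3.4 (iii), the natural candidate is the cube, which gives the ratio $\log_2K\approx1.44\ln K$. It turns out not to be extremal.

**Definition 4.3** A *$\beta$-cube* is a down-closed polytope $P$ with $[0,1]^n\subseteq P\subseteq[0,\beta]^n$. A pair $(\beta,r)$ is *attainable* if for every $\varepsilon>0$ and all large $n$ there is a $(\beta+\varepsilon)$-cube in $\mathbb R^n$ with at most $e^{(r+\varepsilon)n}$ vertices.

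The pair $(1,\ln2)$ is attainable, and so are limits of attainable pairs. The next construction keeps the top layers of the cube and covers the remaining ones by polytopes of lower dimension.

**Lemma 4.4** Let $(\beta,r)$ be attainable. Let $p,\theta,\omega\in(0,1)$ satisfy $q:=(1-\omega)p+\omega\theta\ge\frac12$ and

$$(1-\omega)\big(r-H(p)\big)\le\omega H(\theta). \tag{8}$$

Then $\big(\beta q/(q-\omega\theta),\,H(q)\big)$ is attainable.

*Proof.* Fix $\varepsilon\in(0,1)$, and for large $n$ let $k=\lceil qn\rceil$, $w=\lceil(1-\omega)n\rceil$ and $m=\lceil(1-\omega)pn\rceil$. Call a $w$-element set $W\subseteq[n]$ *good* for a $k$-element set $F$ if $|W\cap F|=m$. By Stirling's formula and (8), a uniformly random $W$ is good for $F$ with probability

$$\tau=\binom wm\binom{n-w}{k-m}\Big/\binom nk\ \ge\ \exp\big(n((1-\omega)r-H(q))-o(n)\big).$$

It is good and contains a given $i\in F$ with probability $\tau m/k$.

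Draw $M=\lceil n^2/\tau\rceil$ sets $W$ independently. For each $F$ count the good sets, and for each $F$ and $i\in F$ count the good sets containing $i$. These are at most $(n+1)2^n$ binomial variables with means of order $n^2$. By Chernoff's inequality there is an outcome in which each of them is within a factor $1\pm\varepsilon$ of its mean. Fix such an outcome. For every $F$, the average of $\mathbf 1_{W\cap F}$ over the good sets is then at least $\mathbf 1_F/c$ componentwise, where

$$c=\frac{(1+\varepsilon)k}{(1-\varepsilon)m}.$$

In each of the $M$ coordinate subspaces $\mathbb R^W$, take a $(\beta+\varepsilon)$-cube $P_W$ with at most $e^{(r+\varepsilon)w}$ vertices. The polytope $Q=c\cdot\operatorname{conv}\bigcup_WP_W$ is down-closed and contains all 0-1 vectors with at most $k$ ones. Therefore $\operatorname{conv}(Q\cup\{0,1\}^n)$ is a $c(\beta+\varepsilon)$-cube whose number of vertices is at most

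$$Me^{(r+\varepsilon)w}+\sum_{j>k}\binom nj\le e^{(H(q)+\varepsilon+o(1))n}.$$

Since $k/m\to q/(q-\omega\theta)$ and $\varepsilon$ is arbitrary, the lemma follows. □

A single application already improves on the cube.

**Lemma 4.5** Let $0<c<\frac14$. For all small $\delta>0$, the pair $\big(1+\delta,\ \ln2-c\,\delta\ln\frac1\delta\big)$ is attainable.

*Proof.* Choose $q>\frac12$ with $H(q)=\ln2-c\,\delta\ln\frac1\delta$. Let $\omega=\sqrt\delta$ and $\theta=q\sqrt\delta/(1+\delta)$, so that $q/(q-\omega\theta)=1+\delta$. The corresponding $p$ is $q+O(\sqrt\delta)$. Since $\ln2-H(\frac12+y)\sim2y^2$ as $y\to0$, we have $\sqrt\delta=o(q-\frac12)$. Consequently,

$$\ln2-H(p)\sim c\,\delta\ln\tfrac1\delta,\qquad\text{while}\qquad\omega H(\theta)\sim\tfrac14\delta\ln\tfrac1\delta.$$

Thus (8) holds for $(\beta,r)=(1,\ln2)$ and small $\delta$. □

We now iterate the construction in small steps.

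**Theorem 4.6** There is an attainable pair $(\beta,r)$ with $\beta r<0.65$.

*Proof.* For $q\in(\frac12,1)$ define

$$\kappa=\frac{1-q}q,\qquad L=-H'(q)=\ln\frac1\kappa,\qquad\theta=1-\kappa^q,\qquad\lambda=L+\ln\frac{1-\theta}\theta.$$

1. *Two relations.* Since $-\ln(1-\theta)=qL$, we have
   $$H(\theta)-L(q-\theta)=\theta\lambda. \tag{9}$$
   Moreover, $(1-q)e^{H(q)}=1-\theta$. The substitution $y=(1-q)e^t$, the bound $e^t-1\ge t$ and Jensen's inequality give
   $$q\lambda=q\int_{1-q}^{1-\theta}\frac{dy}{y(1-y)}=\int_0^{H(q)}\frac{dt}{1-\kappa(e^t-1)}\ge\frac{H(q)}{1-\kappa H(q)/2}.$$
   Hence $\lambda>0$ and
   $$\frac1{q\lambda}-\frac1{H(q)}\le-\frac\kappa2. \tag{10}$$

2. *One step.* Fix $\frac12<q_0<q_1<1$ and $\varepsilon>0$. Suppose that $(\beta,H(q))$ is attainable for some $q\in[q_0,q_1]$. For small $h>0$ let $\omega=(1+\varepsilon)Lh/(\theta\lambda)$, and define $p$ by $(1-\omega)p+\omega\theta=q+h$. Then $p=q+h+\omega(q-\theta)+O(h^2)$, and (9) yields
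   $$\omega H(\theta)-(1-\omega)\big(H(q)-H(p)\big)=\omega\theta\lambda-Lh+O(h^2)=\varepsilon Lh+O(h^2).$$
   The error terms are uniform in $q\in[q_0,q_1]$, so (8) holds for all small $h$. By Lemma 4.4, $(\beta',H(q+h))$ is attainable with
   $$\ln\beta'=\ln\beta+(1+\varepsilon)\frac{Lh}{q\lambda}+O(h^2).$$

3. *Iteration.* Start from an attainable pair $(\beta_0,H(q_0))$ and proceed to $q_1$ in equal steps. Letting $h\to0$ and then $\varepsilon\to0$, we obtain an attainable pair $(\beta_1,H(q_1))$. By (10) it satisfies
   $$\ln\frac{\beta_1H(q_1)}{\beta_0H(q_0)}=\int_{q_0}^{q_1}L\Big(\frac1{q\lambda}-\frac1{H(q)}\Big)dq\le-\frac12\int_{q_0}^{q_1}\kappa L\,dq.$$
   Lemma 4.5 allows $q_0\to\frac12$ with $\beta_0\to1$, and we may let $q_1\to1$. Finally,
   $$\int_{1/2}^1\kappa L\,dq=\int_0^1\frac{\kappa\ln(1/\kappa)}{(1+\kappa)^2}\,d\kappa=\frac{\pi^2}{12}-\ln2.$$
   The infimum of $\beta r$ is therefore at most $\sqrt2\,e^{-\pi^2/24}\ln2=0.6497\ldots$ □

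**Corollary 4.7** For all large $K$, the supremum of $\gamma_1(z)/\gamma(z)$ over all dimensions, all oblique norms of size at most $K$ and all $z\ne0$ lies strictly between $1.53\ln K$ and $1.66\ln K$.

*Proof.* The upper bound follows from Theorem 3.4 (iii), since $6e/\pi^2=1.652\ldots$ For the lower bound, take $(\beta,r)$ from Theorem 4.6 and $\varepsilon>0$ with $(\beta+\varepsilon)(r+\varepsilon)<0.65$. In dimension $n=\lfloor(\ln K)/(r+\varepsilon)\rfloor$ there is a $(\beta+\varepsilon)$-cube with at most $K$ vertices. Lemma 4.1 gives $\gamma_1(\mathbf 1)\ge n/(\beta+\varepsilon)$ and $\gamma(\mathbf 1)\le1+\rho n$, and $1/0.65>1.53$. □

## 5 Approximating Nondominated Points

We return to program (1). The following lemma connects $\alpha(n,K)$ with the polytopes of Section 4. Its proof shows that programs with only $n+1$ criterion vectors already give the worst case.

**Lemma 5.1** $\alpha(n,K)$ is the infimum of all $\beta$ for which there is a $\beta$-cube in $\mathbb R^n$ with at most $K$ nonzero vertices.

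*Proof.* Let $P$ be such a polytope and let $\bar z\in N_p$. After rescaling the criteria we may assume $\bar z=\mathbf 1$. The norm $\gamma$ of Lemma 4.1 attains its minimum on the closed set $Z$, and every minimizer satisfies

$$\|z\|_\infty\le\beta\gamma(z)\le\beta\gamma(\mathbf 1)\le\beta(1+\rho n).$$

Letting $\rho\to0$ gives $\alpha(n,K)\le\beta$.

Conversely, let $\beta$ have the property in Definition 2.2. For small $\varepsilon>0$ consider

$$Z=\{\mathbf 1\}\cup\{\varepsilon\mathbf 1+\beta\mathbf 1_i:i\in[n]\}.$$

Then $\mathbf 1\in N_p$, and no other point of $Z$ satisfies $z\leqq\beta\mathbf 1$. So $\mathbf 1$ minimizes an oblique norm $\gamma$ of size at most $K$, which we scale so that $\gamma(\mathbf 1)=1$. The triangle inequality gives $1\le\varepsilon+\beta\gamma(\mathbf 1_i)$ for all $i$. By Lemma 3.1 (i), $B_\geqq$ is a $\beta/(1-\varepsilon)$-cube with at most $K$ nonzero vertices. □

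**Theorem 5.2**

(i) There are absolute constants $c_1,c_2>0$ such that, for all $2\le n\le K\le2^n$,
$$\frac{c_1n}{\ln(2K/n)}\le\alpha(n,K)\le\frac{c_2n}{\ln(2K/n)}.$$

(ii) If $K/n\to\infty$ and $\ln K=o(n)$ as $n\to\infty$, then for large $n$
$$\Big(\frac{\pi^2}{6e}-o(1)\Big)\frac n{\ln(K/n)}\le\alpha(n,K)\le0.65\,\frac n{\ln(K/n)}.$$

*Proof.* Let $P$ be a $\beta$-cube with at most $K$ nonzero vertices, and apply Lemma 3.3 with $z=\mathbf 1$. Then $\|u\|_1\le(s+1)\beta$. Summing (6) over $i$, and using $\sum_iK_i\le K$ and convexity, we obtain

$$\beta\ge n\,(s+1)^{-1-2/s}\,(K/n)^{-1/(s\Lambda_s)}.$$

Take $s=\lceil6\pi^{-2}\ln(2K/n)\rceil$. The last factor is always at least $e^{-\pi^2/3}$, and it tends to $1/e$ as $K/n\to\infty$. The factor $(s+1)^{-2/s}$ is at least $1/4$ and tends to $1$. By Lemma 5.1, this proves both lower bounds.

For the upper bounds, cover $[n]$ by $m=\lceil n/b\rceil$ groups of at most $b$ indices, and take a $\beta$-cube $P_j$ in each of the corresponding coordinate subspaces. Then $m\cdot\operatorname{conv}\bigcup_jP_j$ is an $m\beta$-cube.

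For (i), use disjoint groups, ordinary cubes and $b=\lfloor\log_2(2K/n)\rfloor$, so that $1\le b\le n$. A group of $k$ indices contributes $2^k-1\le k2^{b-1}$ nonzero vertices. The total is at most $n2^{b-1}\le K$, and hence $\alpha(n,K)\le\lceil n/b\rceil$.

For (ii), take $(\beta,r)$ from Theorem 4.6 and $\varepsilon>0$ with $(\beta+\varepsilon)(r+\varepsilon)<0.65$. Let $b=\lfloor\ln(K/n)/(r+\varepsilon)\rfloor$, so that $b\to\infty$ and $b=o(n)$. Use possibly overlapping groups of exactly $b$ indices and $(\beta+\varepsilon)$-cubes with at most $K/n$ vertices each. Then $\alpha(n,K)\le\lceil n/b\rceil(\beta+\varepsilon)$, which gives the claim. □

For approximation factors close to one, the two methods yield the same constant. Let $K(n,\beta)$ denote the least $K$ with $\alpha(n,K)\le\beta$.

**Theorem 5.3** The lower and upper limits of $\frac1n\ln K(n,1+\delta)$ as $n\to\infty$ are both equal to

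$$\ln2-\Big(\frac14+o(1)\Big)\,\delta\ln\frac1\delta\qquad(\delta\to0).$$

*Proof.* The expression is unaffected if $\delta$ is replaced by $\delta\pm\delta^2$. By Lemma 5.1 it therefore suffices to consider the least number of vertices of a $(1+\delta)$-cube. The upper bound follows from Lemma 4.5.

For the lower bound, let $P$ be a $(1+\delta)$-cube with $K$ nonzero vertices, where $\delta$ is small and $n$ is large. Put $s=\lfloor n/2\rfloor$, $h=\lceil\sqrt\delta\,n\rceil$ and $m=s+h<n$. Apply Lemma 3.3 with $z=\mathbf 1$. Some $i$ has $u_i\le(1+\delta)(s+1)/n$. Let $D$ be its random set and $\bar D=\{s+1,\dots,n-1\}\setminus D$. Since $\prod_{d=s+1}^{n-1}\frac d{d+1}=\frac{s+1}n$, relation (5) gives

$$\mathbb E\sum_{d\in\bar D}\frac1d\le\mathbb E\prod_{d\in\bar D}\Big(1+\frac1d\Big)-1\le\delta. \tag{11}$$

With $a(x,d)$ as in the proof of Lemma 3.2, we have for $s\le x<m$

$$\ln\binom{n-1}m\le\ln\binom{n-1}x=U_D(x)+\sum_{d\in\bar D,\ d>x}\frac{a(x,d)}d. \tag{12}$$

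Moreover, every $d>s$ satisfies

$$\frac1h\sum_{s\le x<\min(d,m)}a(x,d)\le\frac1h\sum_{j=1}^hm\ln\frac mj\le m\ln\frac{em}h.$$

For $d\le m$ this follows by putting $j=d-x$, and for $d>m$ it follows from $a(x,d)\le a(x,m)$. We now average (12) over $x$ and take expectations. By (2), (5) and (11),

$$\ln\binom{n-1}m\le\ln K+2\ln n+\delta m\ln\frac{em}h.$$

Hence the lower limit of $\frac1n\ln K$ is at least

$$H\big(\tfrac12+\sqrt\delta\big)-\delta\big(\tfrac12+\sqrt\delta\big)\ln\frac{e(\frac12+\sqrt\delta)}{\sqrt\delta}=\ln2-\tfrac14\,\delta\ln\tfrac1\delta-O(\delta).\qquad\square$$

## 6 Conclusions

Up to any fixed accuracy, an oblique norm of size $K$ is generated by fundamental vectors that involve only $O(\ln K)$ criteria each. A decision maker who models preferences through fundamental vectors therefore needs exponentially many of them to couple many criteria. For the same reason, the characterization of Schandl et al. (2002) has no counterpart for norms of polynomial size, even if an approximation factor $o(n/\ln n)$ is accepted.

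These bounds count fundamental vectors. They do not apply to the length of a description by inequalities, which is short for the augmented $l_\infty$ norm. The results of Section 5 also assume that the reference point is the utopia point.

We have not determined the exact constant in Theorem 5.2 (ii). It lies between $\pi^2/(6e)$ and $0.65$, and is thus strictly smaller than the value $\ln2$ obtained by summing Tchebycheff norms over groups of criteria.
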